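# A Sharp Lower Bound on the Sampling Rate for Almost Sure Stabilization of Single-Input Linear Plants with Exponentially Distributed Sampling Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how slowly a single-input linear plant may be sampled at random if its state need only converge with probability one. The input is applied through a zero-order hold. The sampling intervals are i.i.d. and not known in advance, and each is a constant $\tau\ge0$ plus an exponential random variable with rate $\nu$. Let $H$ be the sum of the unstable poles. We first prove that, whatever the order of the plant, no causal controller achieves almost sure stabilization if $\nu\le H/2$. We then show that this bound is exact for first-order plants. Under Poisson sampling ($\tau=0$), a static gain achieves second-moment stabilization whenever $\nu>2H$, and the constant 2 cannot be lowered uniformly over plants even for almost sure stabilization. Hence, under Poisson sampling, giving up both second-moment stability and linear feedback reduces the critical rate by a factor of at most four, and this factor is attained.

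## I. Introduction

When a control loop is closed over a network, the time until the next update of the actuator is often random. The controller must then choose an input without knowing how long it will be held. Such systems have been studied since Kalman's thesis [1]. Stability criteria for given feedback loops, including criteria for convergence with probability one, are found in [2], and later developments are surveyed in [3].

Hosoe and Hagiwara [4] proved that three second-moment stability notions coincide for linear systems with i.i.d. coefficients, and reduced state feedback synthesis to a linear matrix inequality (LMI). They applied it to an unstable single-input plant whose sampling interval is a constant plus an exponential random variable, and illustrated the result with converging sample paths. However, sample paths can converge even when all the second-moment notions fail. This raises the question treated here: *if only convergence of the sample paths is required, and any nonlinear controller with memory is allowed, how much more slowly can such a plant be sampled?*

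It is not evident that there is any limit, since some randomly switched systems can be stabilized almost surely with arbitrary decay rates [5]. We show that there is one. The rate $\nu$ must exceed $H/2$, where $H$ is the sum of the unstable poles, and the constant $1/2$ is optimal.

The closest earlier studies are [4], [6], [7] and [8]. The conditions in [4], and those in [6] for Poisson sampling, are necessary and sufficient for moment stabilization by linear feedback. Their infeasibility does not exclude almost sure stabilization. A threshold involving the sum of the unstable poles appears in [7] for control-dependent white noise, again in the second moment. Our sufficient condition $\nu>2H$ is a counterpart of that threshold and is included only for comparison. Ranade and Sahai [8] characterized logarithmic stabilizability of scalar systems with an i.i.d. actuator gain through a one-step expected logarithm. A first-order sampled plant can be put in their form, and we follow their idea of bounding this expectation. The difficulty at higher orders is to bound it in a way that counts all the unstable poles and loses nothing as the order or the oscillation frequencies grow. To our knowledge, neither such a bound nor the optimal constants obtained here were previously known.

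Section II describes the system and the stabilizability notions. Section III derives a logarithmic Lyapunov inequality, which is the main technical result. Section IV uses it to prove the lower bound and then shows that the constants are optimal. Section V gives two examples.

Throughout, $\|\cdot\|$ is the Euclidean norm, $s_\pm=\max(\pm s,0)$, and $E[\cdot]$ and $\Pr(\cdot)$ denote expectation and probability. ${\rm Exp}(\nu)$ is the exponential distribution with mean $1/\nu$. A matrix is called antistable if all its eigenvalues have positive real parts. Inequalities between symmetric matrices refer to positive semidefiniteness.

## II. Stabilizability of Linear Plants under Random Sampling

### A. Sampled-Data Systems with Random Sampling Intervals

Consider the plant with a scalar input and a zero-order hold

$$\dot x_{\rm c}=A_{\rm c}x_{\rm c}+B_{\rm c}u_{\rm c},\qquad u_{\rm c}(t)=u_k\quad(t_k\le t<t_{k+1}),\tag{1}$$

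where $t_0=0$. We write $x_k=x_{\rm c}(t_k)$ and $h_k=t_{k+1}-t_k$. The initial state $x_0$ is deterministic.

**Assumption 1.** $h_k=\tau+\xi_k$, where $\tau\ge0$ is constant and the $\xi_k\sim{\rm Exp}(\nu)$ are independent.

**Assumption 2.** $(A_{\rm c},B_{\rm c})$ is stabilizable, and $H:=\sum_i({\rm Re}\,\lambda_i)_+>0$, where the $\lambda_i$ are the eigenvalues of $A_{\rm c}$ counted with multiplicity.

Let $z\in{\bf R}^n$ be the component of $x_{\rm c}$ associated with the eigenvalues in the open right half-plane. It obeys

$$\dot z=Az+Bu_{\rm c},\tag{2}$$

where $A$ is antistable, $(A,B)$ is controllable and ${\rm tr}\,A=H$.

### B. Stabilizability Notions

A *causal controller* chooses $u_k$ as a measurable function of $x_0,h_0,\dots,h_{k-1}$ and a random seed independent of the sampling intervals. This covers all nonlinear, time-varying and randomized laws that use the past states and sampling instants.

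**Definition 1 (Almost Sure Stabilizability).** The system (1) is almost surely stabilizable if, for each $x_0$, some causal controller yields $x_k\to0$ with probability one.

**Definition 2 (Second-Moment Stabilizability).** The system (1) is stabilizable in the second moment if there exist a gain $F$, $C>0$ and $\lambda\in(0,1)$ such that $u_k=Fx_k$ yields $E[\|x_k\|^2]\le C\lambda^{2k}\|x_0\|^2$ for all $k$ and $x_0$.

The second notion is the one tested by the LMI of [4] when the discretized coefficients are square integrable. It implies the first, because it gives $E[\sum_k\|x_k\|^2]<\infty$.

## III. Logarithmic Lyapunov Inequality

### A. Normal Form and Instability Criterion

We begin with a standard normalization by the controllability Gramian.

**Lemma 1.** Suppose $A$ is antistable with trace $H$ and $(A,b_0)$ is a controllable single-input pair. In suitable coordinates, $b_0$ is a multiple of a unit vector $b$ and

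$$A+A^T=2Hbb^T.\tag{3}$$

*Proof.* The matrix $X=\int_0^\infty e^{-At}b_0b_0^Te^{-A^Tt}dt$ is positive definite and satisfies $AX+XA^T=b_0b_0^T$. Transform the state by $X^{-1/2}$. Taking the trace gives $\|X^{-1/2}b_0\|^2=2H$. ∎

Apply Lemma 1 to (2) with $b_0=A^{-1}B$, and put

$$w=z+A^{-1}Bu_{\rm c},\qquad Q=I-bb^T.\tag{4}$$

Between sampling instants, $\dot z=\dot w=Aw$, and for $w\neq0$,

$$\frac{d}{dt}\log\|w\|=Hr,\qquad r:=\frac{(b^Tw)^2}{\|w\|^2}=1-\frac{\|Qw\|^2}{\|w\|^2}.\tag{5}$$

At a sampling instant, the controller can move $w$ freely along $b$, but it cannot change $Qw=Qz$. The next lemma turns a lower bound on such an unchangeable quantity into a statement about all controllers.

**Lemma 2.** Suppose Assumption 1 holds. Let $w$ be a linear function of $(x_{\rm c},u_{\rm c})$ that obeys $\dot w=\hat Aw$ between sampling instants. Let $p$ be a seminorm such that $p(w)$ depends only on $x_{\rm c}$. Suppose there are $\nu_0>0$ and a continuous function $V$, positive away from the origin, such that for all $v\ne0$ and $t\ge0$,

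$$p(v)\le V(v)\le V(e^{\hat At}v)\le e^{Ht}V(v),\tag{6}$$

$$E[\log p(e^{\hat Ah}v)]\ge\log V(v),\qquad h\sim{\rm Exp}(\nu_0).\tag{7}$$

If $\nu\le\nu_0$, then under every causal controller, almost surely either $w(t_k)=0$ for all $k$ or $x_k\not\to0$.

*Proof.* We may realize the intervals as $h_k=\tau_k+h'_k$ with all these variables independent and $h'_k\sim{\rm Exp}(\nu_0)$. Indeed, comparing Laplace transforms shows that it suffices to let $\tau_k-\tau$ be zero with probability $\nu/\nu_0$ and ${\rm Exp}(\nu)$-distributed otherwise. Let ${\cal F}_k$ be generated by the seed, $(\tau_i,h'_i)_{i<k}$ and $\tau_k$.

Fix $j$ and work on the event $w(t_j)\ne0$. By (7), $S_k:=\log p(w(t_k))$ is almost surely finite for all $k>j$. Define the ${\cal F}_k$-measurable quantities

$$v_k=e^{\hat A\tau_k}w(t_k),\qquad s_k=\inf\{s\ge0:V(e^{\hat As}v_k)\ge1\},\qquad\pi_k=e^{-\nu_0s_k},$$

with $\pi_k=0$ if $s_k=\infty$. Note that $S_{k+1}=\log p(e^{\hat Ah'_k}v_k)$.

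Put $c=H/\nu_0$. For any $v\ne0$, the variable $Y=\log(p(e^{\hat Ah}v)/V(v))$ satisfies $Y\le Hh$ and $E[Y]\ge0$. Hence $E[Y_-]\le E[Y_+]\le c$, and Markov's inequality gives $\Pr(Y\ge-2c)\ge1/2$. By the memoryless property of $h'_k$,

$$\Pr(S_{k+1}\ge-2c\mid{\cal F}_k)\ge\pi_k/2.\tag{8}$$

If $V(v_k)\ge1$, then $\pi_k=1$ and $E[(S_{k+1})_-\mid{\cal F}_k]\le c$. If $V(v_k)<1$, then (6) gives $(S_{k+1})_+\le H(h'_k-s_k)_+$, whose conditional mean is $c\pi_k$, while (6) and (7) give $E[S_{k+1}\mid{\cal F}_k]\ge S_k$. In both cases,

$$E[(S_{k+1})_-\mid{\cal F}_k]\le(S_k)_-+c\pi_k.\tag{9}$$

Lévy's extension of the Borel–Cantelli lemma [9, Sec. 12.15] states that adapted events occur infinitely often, almost surely on the set where their conditional probabilities have infinite sum. By (8), $S_k\ge-2c$ infinitely often on $\{\sum\pi_k=\infty\}$.

The Robbins–Siegmund theorem [10] states that a nonnegative adapted sequence satisfying an inequality of the form (9) has a finite limit almost surely on $\{\sum\pi_k<\infty\}$. Thus $S_k\not\to-\infty$ in either case, and so $x_k\not\to0$. Taking the union over $j$ proves the lemma. ∎

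In the rest of this section we establish (6) and (7) for $p(w)=\|Qw\|$ and $\nu_0=H/2$. We assume that $n\ge2$ and that $A$ is antistable and satisfies (3). Time is scaled so that $H=1$. Let $a$ be the largest real part of the eigenvalues of $A$. The cases $a\le3/4$ and $a>3/4$ need different arguments.

### B. Case without a Dominant Pole

In this case a trajectory may return near the line spanned by $b$ very often, and $\log\|Qw\|$ is very negative there. The following inequality limits how long it can stay near that line, uniformly in the order and the frequencies.

**Lemma 3.** If $a\le3/4$, every solution of $\dot w=Aw$ satisfies, for all $T>0$,

$$e^{-2T}(b^Tw(T))^2+e^{-3T/2}\|Qw(T)\|^2\le\|w(0)\|^2.\tag{10}$$

*Proof.* *Step 1: A differential inequality for the largest singular value.* Let $\Phi(t)=e^{At}$ have singular values $\sigma_1\ge\dots\ge\sigma_n$, with $\Phi v_j=\sigma_jl_j$ for orthonormal bases $(v_j)$ and $(l_j)$. By (3), every $\sigma_j\ge1$ and $\prod_j\sigma_j=e^t$. Put

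$$q=2\log\sigma_1-t,\qquad R=\sinh(q/2).$$

Then $q\le t$, $\sigma_1^2=e^{t+q}$, and $\sigma_j^2\le e^{t-q}$ for $j\ge2$.

Wherever $q>0$, the value $\sigma_1$ is simple, so $\sigma_1$, $v_1$ and $l_1$ are locally smooth. From $\dot\sigma_1=l_1^T\dot\Phi v_1$ and $\dot\Phi=A\Phi=\Phi A$, we obtain

$$\rho:=\dot\sigma_1/\sigma_1=(b^Tl_1)^2=(b^Tv_1)^2,\qquad\dot q=2\rho-1.$$

Since $\frac d{dt}\Phi^T\Phi=2\Phi^Tbb^T\Phi$, differentiating the eigenvector equation for $v_1$ gives

$$\dot v_1=\sum_{j\ge2}\frac{2\sigma_1\sigma_j}{\sigma_1^2-\sigma_j^2}(b^Tl_1)(b^Tl_j)\,v_j.$$

Each fraction is at most $1/\sinh q$. By the Cauchy–Schwarz inequality, $\sum_{j\ge2}|b^Tl_j||b^Tv_j|\le1-\rho$. Therefore

$$|\ddot q|=4|b^Tv_1||b^T\dot v_1|\le\frac{4\rho(1-\rho)}{\sinh q}=\frac{1-\dot q^2}{\sinh q}.$$

Consequently, wherever $R>0$,

$$(\log R)''=-\frac{\dot q^2}{4R^2}+\frac{\ddot q}2\coth\frac q2\ge-\frac1{4R^2}.\tag{11}$$

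*Step 2: Comparison.* We use the maximum principle in the manner of the Ahlfors–Schwarz lemma [11]. Let $\tilde R$ be positive and smooth on $(0,T]$, with

$$(\log\tilde R)''\le-\frac1{4\tilde R^2},\qquad\lim_{t\to0}\frac{\tilde R(t)}t=\frac12,\qquad R(T)\le\tilde R(T).$$

Then $R\le\tilde R$ on $(0,T]$. Otherwise, since $R\le\sinh(t/2)$, the ratio $R/\tilde R$ would have an interior maximum greater than one. At that point (11) would give $(\log(R/\tilde R))''>0$, which is impossible.

First take $\tilde R=\sinh(\delta t)/(2\delta)$ with $\delta>1/4$, for which the differential inequality is an equality. Since $a\le3/4$, we have $R\le\sigma_1e^{-t/2}/2=o(e^{\delta t})$, so the comparison applies for all large $T$. Letting $\delta\to1/4$ gives

$$R\le2s\quad(t>0),\qquad\text{where }s:=\sinh(t/4).$$

Next fix $T$ with $q(T)>0$. By the last bound, there is $\gamma\ge0$ such that $\tilde R=2s\sqrt{1-\gamma s^2}$ equals $R$ at $T$. This function is positive on $(0,T]$. With $c=\cosh(t/4)$,

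$$16(\log\tilde R)''=-\frac1{s^2}-\frac{\gamma(c^2+s^2)}{1-\gamma s^2}-\frac{2\gamma^2s^2c^2}{(1-\gamma s^2)^2}\le-\frac1{s^2(1-\gamma s^2)}=-\frac4{\tilde R^2}.$$

Hence $R\le\tilde R$ on $(0,T]$, with equality at $T$. It follows that, at $t=T$,

$$(R^2)'\ge(\tilde R^2)'=\frac cs(R^2-2s^2).$$

Substituting $2R^2=\cosh q-1$ and $\dot q=2\rho-1$, and using $\cosh(3T/4)=c(1+4s^2)$, we obtain

$$2\rho s\sinh q\ge\cosh(q+T/4)-\cosh(3T/4).\tag{12}$$

*Step 3: The matrix inequality.* Multiplying (12) by $2e^{3T/4}$ gives

$$2\rho(e^T-e^{T/2})\sinh q\ge(e^T-e^{-q})(e^q-e^{T/2}),$$

which rearranges to

$$2\sinh q\left(\frac{\rho}{e^T-e^{-q}}+\frac{1-\rho}{e^{T/2}-e^{-q}}\right)\le1.$$

This says $2(\sinh q)\,l_1^TN^{-1}l_1\le1$ for $N=e^Tbb^T+e^{T/2}Q-e^{-q}I>0$. Equivalently, $2(\sinh q)\,l_1l_1^T\le N$. Thus

$$e^{-T}\Phi\Phi^T\le e^{-q}I+2(\sinh q)\,l_1l_1^T\le e^Tbb^T+e^{T/2}Q.$$

If instead $q(T)\le0$, then $e^{-T}\Phi\Phi^T\le I$, and the outer inequality holds trivially. In both cases $\Phi\Phi^T\le W^{-1}$ for $W=e^{-2T}bb^T+e^{-3T/2}Q$. This is equivalent to $\Phi^TW\Phi\le I$, which is (10). ∎

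Applying (10) on the intervals where $\|Qw\|$ is small yields the desired logarithmic inequality.

**Lemma 4.** If $a\le3/4$, then (6) and (7) hold with $\hat A=A$, $p(w)=\|Qw\|$, $V(w)=\|w\|$ and $\nu_0=1/2$.

*Proof.* Condition (6) follows from (5). For (7), let $\|w(0)\|=1$, let $\mu$ be the law ${\rm Exp}(1/2)$, and put

$$\Lambda(t)=e^{-3t/2}\|Qw(t)\|^2,\qquad M(t)=e^{-2t}\|w(t)\|^2.$$

By (3), $\dot M=-2e^{-t/2}\Lambda$. Applying Lemma 3 from time $t'$ to time $t''$ gives

$$4\int_{t'}^{t''}\Lambda\,d\mu=M(t')-M(t'')\ge\Lambda(t'')\,\mu([t',t'']).\tag{13}$$

Fix $c\in(0,1]$. Let $J$ be a connected component of $\{t\ge0:\Lambda(t)<c\}$, with endpoints $t'<t''$. We claim that $4\int_J\Lambda\,d\mu\ge c\,\mu(J)$.

If $t''<\infty$, then $\Lambda(t'')=c$ and (13) applies. If $t''=\infty$, then $4\int_J\Lambda\,d\mu=M(t')$, because $M(t)\to0$. For $t'=0$ this equals $1\ge c$. For $t'>0$ it is at least $e^{-t'/2}\Lambda(t')=c\,\mu(J)$. This proves the claim.

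Summing over the components, the variable $Z=\Lambda(h)$ with $h\sim\mu$ satisfies

$$c\Pr(Z<c)\le4E[Z1_{\{Z<c\}}]\qquad(0<c\le1).$$

The case $c=1$ gives $E[(1-Z)_+]\le3/4$. Dividing by $c^2$ and integrating over $c$ gives

$$E[(\log Z)_-]=\int_0^1\Pr(Z<c)\frac{dc}c\le4E[(1-Z)_+]\le3.$$

Since $E[h]=2$, we conclude that $E[\log\|Qw(h)\|^2]=E[\log Z]+3\ge0$. ∎

### C. Case with a Dominant Pole

If $a>3/4$, then $a$ is a real eigenvalue and $a<1$, because $A$ is antistable with trace one and $n\ge2$. Put

$$\epsilon=1-a,\qquad\eta=\frac\epsilon a<\frac13,\qquad\zeta_0=\sqrt\eta,\qquad\theta=4\epsilon=\frac{4\zeta_0^2}{1+\zeta_0^2}<1.$$

We will construct an explicit function that certifies (7). Its ingredients are the following continuous functions of $\zeta\ge0$, which correspond to the limiting cases $a=1$ and $a=3/4$:

$$f_0(\zeta)=(1+\sqrt\zeta)\log(1+\sqrt\zeta)+(1-\sqrt\zeta)\log|1-\sqrt\zeta|,\qquad f_1(\zeta)=\frac{1+f_0(\zeta^2)}2.$$

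For $\zeta\ne1$, let $L=\log\frac{1+\zeta}{|1-\zeta|}$. Differentiation gives $f_1'=L/2$ and

$$f_0=2\zeta f_0'+\log|1-\zeta|,\qquad f_1=\tfrac12+(1+\zeta)f_1'+\log|1-\zeta|.\tag{14}$$

The derivatives have the expansions

$$(f_0',f_1')=\sum_{j\ge0}\frac{(\zeta^j,\ \zeta^{2j+1})}{2j+1}\quad(\zeta<1),\qquad(f_0',f_1')=\sum_{j\ge0}\frac{(\zeta^{-j-1},\ \zeta^{-2j-1})}{2j+1}\quad(\zeta>1).\tag{15}$$

Hence $\Delta:=f_0'-f_1'\ge0$ and $f_0'\ge1/(1+\zeta)$. Since $f_0(0)=0$,

$$f_0(\zeta)\ge\log(1+\zeta).\tag{16}$$

Finally, put $f=(1-\theta)f_0+\theta f_1$ and $K=f(\zeta_0)-\log(1+\zeta_0)$.

**Lemma 5.** The following estimates hold.

1. $K\ge\theta/5$.
2. If $\zeta_0\le\zeta<1$, then $f'\ge1/(1+\zeta)$ and $\theta\Delta(1+\zeta)\le L$.
3. If $\zeta>1$, then $\zeta f'\ge1$, $2\Delta\le L$ and $\Delta(\zeta-1)\le1/6$.

*Proof.* 1) For $\zeta<1$, (15) gives

$$f_1'\le\zeta+\frac{\zeta^3}{3(1-\zeta^2)}.\tag{17}$$

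Thus $(1-\zeta)f_1'\le\zeta-\frac56\zeta^2\le\frac3{10}$, and $f_1-\log(1+\zeta)=\frac12-(1-\zeta)f_1'\ge\frac15$. Combine this with (16).

2) Since $f'$ increases on $[0,1)$, it suffices to prove the first inequality at $\zeta=\zeta_0$. There, $(1+\zeta^2)f'=(1-3\zeta^2)f_0'+4\zeta^2f_1'$. Using $f_0'\ge1+\zeta/3$ and $f_1'\ge\zeta+\zeta^3/3+\zeta^5/5$, and writing $d=\zeta-1/2$, we get

$$\frac{1+\zeta^2}\zeta\Big(f'-\frac1{1+\zeta}\Big)\ge\frac7{12}+3d^2+\frac43\zeta^4-\frac{2\zeta}{1+\zeta}+\frac45\zeta^6\ge3d^2-\frac29d+\frac45\zeta^6.$$

The last step uses the tangent bounds $\frac43\zeta^4\ge\frac1{12}+\frac23d$ and $\frac{2\zeta}{1+\zeta}\le\frac23+\frac89d$. The final expression is nonnegative for $d\le0$, and it is at least $-\frac1{243}+\frac1{80}>0$ for $d>0$.

For the second inequality, $\theta\Delta=f_0'-f'$ and the first inequality give

$$\theta\Delta(1+\zeta)\le(1+\zeta)f_0'-1=\sum_{j\ge1}\Big(\frac1{2j-1}+\frac1{2j+1}\Big)\zeta^j.$$

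Group the terms $j=2i+1$ and $j=2i+2$. Since $\frac1{4i+1}+\frac2{4i+3}+\frac1{4i+5}\le\frac2{2i+1}$ for every integer $i\ge0$, the sum is at most $L$.

3) By (15), $f'\ge f_1'\ge1/\zeta$. Grouping the terms $j=2i$ and $j=2i+1$ of $f_0'$ gives $f_0'\le2f_1'$, that is, $2\Delta\le L$. With $s=1/\zeta$,

$$\Delta(\zeta-1)=(1-s)\sum_{j\ge1}\frac{s^j-s^{2j}}{2j+1}\le\frac s{3(1+s)}\le\frac16.\qquad∎$$

**Lemma 6.** If $a>3/4$, there is a function $V$ for which (6) and (7) hold with $\hat A=A$, $p(w)=\|Qw\|$ and $\nu_0=1/2$.

*Proof.* Let $e_1$ be a unit eigenvector for $a$. By (3), $(b^Te_1)^2=a$. After a choice of sign, $b=\sqrt a\,e_1+\sqrt\epsilon\,b'$ with a unit vector $b'\perp e_1$. Write $w=w_1e_1+w'$ with $w'\perp e_1$, and define

$$\alpha=\sqrt a\,\|w'\|,\qquad\beta=\sqrt\epsilon\,w_1,\qquad V(w)=\begin{cases}\|w\|&(|\beta|\le\eta\alpha),\\ \alpha+|\beta|&(|\beta|\ge\eta\alpha).\end{cases}$$

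Since $\|w\|^2=(1+\eta)(\alpha^2+\beta^2/\eta)$, the two expressions agree on the boundary. If $w'=0$, then $V=\|Qw\|$ grows as $e^{at}$, and (6) and (7) are immediate.

Suppose $w'\ne0$. Put $\zeta=\beta/\alpha$, $\chi=b'^Tw'/\|w'\|$ and $v=(1+\chi)/2\in[0,1]$. From (3) and $Ae_1=ae_1$, solutions of $\dot w=Aw$ satisfy

$$\dot\alpha=\epsilon\chi^2\alpha,\qquad\dot\beta=a\beta+2\epsilon\chi\alpha,\qquad\dot\zeta=\zeta+2\epsilon(\chi-\zeta)+\epsilon(1-\chi^2)\zeta.\tag{18}$$

Replacing $w$ by $-w$ changes the signs of both $\zeta$ and $\chi$, so we may assume $\zeta\ge0$ in every pointwise estimate. With $m=\zeta-\eta$,

$$\frac{\|Qw\|^2}{\alpha^2}=1+\zeta^2-2\chi\zeta+\eta(1-\chi^2)=(1+\zeta)^2-4(mv+\eta v^2).\tag{19}$$

For $\zeta\ge\eta$, this gives $\|Qw\|\le V$, and (18) gives

$$\frac d{dt}\log V=\frac{a(m+4\eta v^2)}{1+\zeta}\in[0,1].\tag{20}$$

Together with (5) for $\zeta\le\eta$, this proves (6).

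To prove (7), define

$$U(w)=\begin{cases}\log V(w)&(|\zeta|\le\zeta_0),\\ \log\alpha+f(|\zeta|)-K&(|\zeta|\ge\zeta_0).\end{cases}$$

The function $U$ is continuous. The difference $U-\log V$ is bounded by (15) and nonnegative by Lemma 5. We claim that, away from the breakpoints $|\zeta|\in\{\eta,\zeta_0,1\}$,

$${\cal R}:=2\dot U+\log\|Qw\|-U\ge0.\tag{21}$$

This claim implies (7), as follows. The function $\zeta(t)$ is analytic, so it either meets the breakpoints only at isolated times or is constant. It cannot be constant at $\pm1$, because $\dot\zeta=1-\epsilon(1-\chi)^2>0$ at $\zeta=1$. If it is constant at another breakpoint, Case 2 below applies. Also, $\log\|Qw(t)\|$ is locally integrable, because $\|Qw(t)\|^2$ is analytic and not identically zero. Hence (21) shows that the continuous function

$$e^{-t/2}U(w(t))+\frac12\int_0^te^{-s/2}\log\|Qw(s)\|\,ds$$

is nondecreasing. Since $U(w(t))=O(t)$, letting $t\to\infty$ gives $E[\log\|Qw(h)\|]\ge U(w(0))\ge\log V(w(0))$.

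It remains to prove (21). Put $\omega=4\zeta/(1+\zeta)^2$, so that $\log(1-\omega)=-2L$.

*Case 1: $\zeta<\eta$.* Here $\|w\|\le(1+\eta)\alpha$ and $\|Qw\|\ge(1-\eta)\alpha$, so $1-r\ge1/4$. By (5),

$${\cal R}=2r+\tfrac12\log(1-r)\ge2r-\frac r{2(1-r)}\ge0.$$

*Case 2: $\eta\le\zeta\le\zeta_0$.* By (19) and the concavity of the logarithm, $\log(\|Qw\|/V)\ge-L(mv+\eta v^2)/\zeta$. With (20), this gives

$$\frac{1+\zeta}{2a}{\cal R}\ge m+4\eta v^2-\lambda(mv+\eta v^2),\qquad\lambda=(1+\zeta)(1+\eta)\frac L{2\zeta}.$$

By (17), $L/(2\zeta)\le1+\eta/2$. Moreover, $(1+\eta)(1+\eta/2)\le1+\frac53\eta\le1+\zeta_0$. We may therefore replace $\lambda$ by its upper bound $(1+\zeta_0)^2$.

The resulting expression is affine in $m\in[0,\zeta_0(1-\zeta_0)]$ and is nonnegative at $m=0$. At the other endpoint it equals $\zeta_0(1-\zeta_0)$ times

$$\big[(1-v)^2-\zeta_0v(1-v)+\zeta_0v^2\big]+(1-\zeta_0-\zeta_0^2)\,v(1-v).$$

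Both terms are nonnegative because $\zeta_0<1/\sqrt3$.

*Case 3: $\zeta>\zeta_0$ and $\zeta\ne1$.* Substituting (14), (18) and $f'=L/2+(1-\theta)\Delta$ into (21) gives the identity

$${\cal R}=K+G-2\theta v(1-v)(1-\zeta f')+(1-\theta)D,\tag{22}$$

where

$$G=\log\frac{\|Qw\|}{\alpha(1+\zeta)}+vL,\qquad D=(1-v)L+\theta\Delta(\chi-\zeta).$$

By (19), the square of the fraction in $G$ equals $1-\omega v+4\eta v(1-v)/(1+\zeta)^2$, which is at most one. The logarithm has slope at least one on $(0,1]$, so

$$G\ge\frac{2\eta v(1-v)}{(1+\zeta)^2}+\frac12\sum_{j\ge2}\frac{\omega^j}j(v-v^j)\ge v(1-v)\Big(\frac{2\eta}{(1+\zeta)^2}+L-\frac\omega2\Big)\ge0.\tag{23}$$

If $\zeta>1$, Lemma 5 gives $1-\zeta f'\le0$ and

$$D=(1-v)(L-2\theta\Delta)-\theta\Delta(\zeta-1)\ge-\theta/6.$$

Hence ${\cal R}\ge\theta/5-\theta/6>0$.

If $\zeta<1$, then $D$ is affine in $v$. It equals $\theta\Delta(1-\zeta)\ge0$ at $v=1$ and $L-\theta\Delta(1+\zeta)\ge0$ at $v=0$, so $D\ge0$. Using $L\ge2\zeta$ and $\zeta^2\ge\eta\ge\theta/4$ in (23), we get

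$$G\ge v(1-v)\frac{2\eta+4\zeta^2}{(1+\zeta)^2}\ge\frac{3\theta v(1-v)}{2(1+\zeta)^2}.$$

Lemma 5 also gives $1-\zeta f'\le1/(1+\zeta)$ and $K\ge\frac45\theta v(1-v)$. Therefore

$${\cal R}\ge4\theta v(1-v)\Big(\frac15-\frac1{2(1+\zeta)}+\frac3{8(1+\zeta)^2}\Big)\ge0,$$

because this quadratic in $1/(1+\zeta)$ has discriminant $\frac14-\frac3{10}<0$. ∎

## IV. Critical Sampling Rate for Almost Sure Stabilization

### A. Lower Bound for Plants of Arbitrary Order

The preceding lemmas lead to the main theorem.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\nu\le H/2$. For every initial state with $z(0)\ne0$ and every causal controller,

$$\Pr(x_k\to0)=0.$$

In particular, the system (1) is not almost surely stabilizable.

*Proof.* Scale time so that $H=1$. If $n\ge2$, take $w$ from (4). Lemmas 4 and 6 verify the hypotheses of Lemma 2 with $\nu_0=1/2$.

If $n=1$, take $w=(\beta,\alpha)=(z+Bu_{\rm c},Bu_{\rm c})$, so that $\dot\beta=\beta$ and $\dot\alpha=0$ between sampling instants. Put $p(w)=|\beta-\alpha|=|z|$ and $V(w)=|\alpha|+|\beta|$. Then (6) is clear, and so is (7) when $\alpha=0$. Otherwise let $\zeta=|\beta/\alpha|$. The first identity in (14) gives

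$$\frac d{dt}\big(e^{-t/2}f_0(\zeta e^t)\big)=-\tfrac12e^{-t/2}\log|1-\zeta e^t|.$$

Integrating and using (16), we obtain

$$E[\log|\beta e^h-\alpha|]\ge\log|\alpha|+E[\log|1-\zeta e^h|]=\log|\alpha|+f_0(\zeta)\ge\log V(w).$$

Lemma 2 thus applies for every $n$. On its exceptional event that $w(t_k)=0$ for all $k$, we have $\dot z=0$. Then $z$ stays at $z(0)\ne0$, and again $x_k\not\to0$. ∎

The bound does not depend on $\tau$, on the order, or on how $H$ is divided among the poles. Many slightly unstable modes thus impose the same necessary rate as one strongly unstable mode.

### B. Exactness for First-Order Plants

The next theorem shows that the constant $1/2$ cannot be increased.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and the plant has order one. The following conditions are equivalent.

1. The system (1) is almost surely stabilizable.
2. Some static gain $u_k=Fx_k$ makes $x_k$ converge to zero exponentially with probability one.
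3. $\nu>H/2$.

*Proof.* The implication 2⇒1 is trivial, and 1⇒3 is Theorem 1.

3⇒2: Let $H=1$ and choose $B_{\rm c}F=-(1+c)$ with $c>0$. Then $x_{k+1}=(1+c-ce^{h_k})x_k$. By the strong law of large numbers, $k^{-1}\log|x_k/x_0|$ converges almost surely to

$$\Gamma=\log(1+c)+\nu\zeta^\nu\int_\zeta^\infty y^{-\nu-1}\log|1-y|\,dy,\qquad\zeta=\frac{ce^\tau}{1+c}.\tag{24}$$

For $0<\nu<1$, expanding the logarithm on $(0,1)$ and on $(1,\infty)$ gives

$$\int_0^\infty y^{-\nu-1}\log|1-y|\,dy=\frac1{\nu^2}-\sum_{j\ge1}\frac2{j^2-\nu^2}=\frac\pi\nu\cot\pi\nu.$$

As $c\to0$, the first term of (24) is asymptotic to $c$. The second is asymptotic to $\pi\zeta^\nu\cot\pi\nu$ if $1/2<\nu<1$, to $\zeta\log\zeta$ if $\nu=1$, and to $-\nu\zeta/(\nu-1)$ if $\nu>1$. In each case $\Gamma<0$ for small $c$. ∎

### C. Comparison with Second-Moment Stabilization

We finally turn to the opposite end of the range, under Poisson sampling.

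**Theorem 3.** Suppose Assumption 1 holds with $\tau=0$.

1. If Assumption 2 holds and $\nu>2H$, the system (1) is stabilizable in the second moment.
2. For every $\kappa\in(0,2)$, there is a controllable antistable single-input plant for which the conclusion of Theorem 1 holds for all $\nu\le\kappa H$.

*Proof.* 1) Let $(A_1,B_1)$, of order $n_1$, be the part of the plant with poles in the closed right half-plane. Append the held input to its state. The resulting vector $w$ obeys $\dot w=\bar Aw$ between sampling instants, where

$$\bar A=\begin{bmatrix}A_1&B_1\\0&0\end{bmatrix}.$$

This matrix forms a controllable pair with the last unit vector. Choose $\gamma>0$ with $H_\gamma:=H+(n_1+1)\gamma<\nu/2$. Applying Lemma 1 to $\bar A+\gamma I$ gives coordinates in which $\bar A+\bar A^T=2H_\gamma bb^T-2\gamma I$ and an input update moves $w$ along $b$. Choose $u_k$ so that $b^Tw(t_k)=0$. This is a static linear feedback of $x_k$.

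Along one sampling interval, put $N=\|w\|^2$ and $y=b^Tw$. Then $\dot N=2H_\gamma y^2-2\gamma N$, and the next update replaces $N$ by $N-y^2$. For $h\sim{\rm Exp}(\nu)$, integration by parts gives $E[N(h)]=N(0)+E[\dot N(h)]/\nu$, with all terms finite. Hence

$$(1+2\gamma/\nu)\,E[N(h)-y(h)^2]\le N(0).$$

Thus $w(t_k)$ and $u_k$ decay exponentially in the second moment. The stable part of the plant has a bounded discretized input matrix. In a suitable Euclidean norm, its transition matrix has norm at most $e^{-\gamma'h_k}$ with $\gamma'>0$. By Minkowski's inequality, it also decays exponentially in the second moment.

2) Let $n=2m$. Let $S$ be block diagonal, with $2\times2$ skew-symmetric blocks of frequencies $3,3^2,\dots,3^m$. Let $b$ have the component $(m^{-1/2},0)^T$ in each block. For $H\ge0$, put $A=S+Hbb^T$.

The pair $(A,b)$ is controllable because $(S,b)$ is. No eigenvector of $A$ is orthogonal to $b$, since it would be an eigenvector of $S$. By (3), $A$ is therefore antistable for $H>0$. We take the plant $(A,Ab)$ and choose $n$ and $H$ below.

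First let $H=0$ and $\|w(0)\|=1$. Write $\langle\cdot\rangle$ for the mean over $t\in[0,2\pi]$, and $C$ for absolute constants. Then $r=y^2$, where $y=b^Te^{St}w(0)$ and $\langle r\rangle=1/n$. Zygmund's inequality [12, Ch. V, Sec. 8] states that $\langle y^8\rangle\le C\langle y^2\rangle^4$ for real trigonometric polynomials whose frequencies are powers of 3. Thus $\langle r^4\rangle\le C/n^4$.

In a complex orthonormal eigenbasis of $S$, Lagrange's identity gives

$$1-r=\sum_{i<j}p_{ij}\big(1-\rho_{ij}\cos(d_{ij}t+\phi_{ij})\big).$$

Here $p_{ij}\ge0$, $\sum p_{ij}=1-1/n$, $0\le\rho_{ij}\le1$, and the $d_{ij}$ are nonzero integers. Since $1-\rho\cos s\ge(1-\cos s)/2$ for $0\le\rho\le1$, Jensen's inequality gives $\langle(1-r)^{-1/4}\rangle\le C$. Now use $-\log(1-r)\le r+Cr^2(1-r)^{-1/8}$ and the Cauchy–Schwarz inequality. For $g(r)=r/\kappa+\frac12\log(1-r)$, we obtain

$$\langle g(r)\rangle\ge\Big(\frac1\kappa-\frac12\Big)\frac1n-\frac C{n^2}.$$

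Fix $n$ so large that the right-hand side is positive.

The integral $\int_0^{2\pi}e^{-\kappa Ht}g(r(t))\,dt$ is jointly continuous in $H\geq0$ and the unit vector $w(0)$. Indeed, $\|Qw(t)\|^2$ extends to an entire function of $t$ that depends continuously on these parameters. It is not identically zero, because $b$ is not an eigenvector of $A$. By Hurwitz's theorem its zeros vary continuously, and so do the integrals of the resulting logarithmic singularities.

By compactness, we can fix $H>0$ so small that this integral is positive for every $w(0)\neq0$. Summing over successive intervals of length $2\pi$ gives $E[g(r(h))]\ge0$ for $h\sim{\rm Exp}(\kappa H)$. By (5) and integration by parts,

$$E[\log\|Qw(h)\|]-\log\|w(0)\|=E[g(r(h))]\ge0.$$

Lemma 2 now applies with $p(w)=\|Qw\|$, $V(w)=\|w\|$ and $\nu_0=\kappa H$. Its exceptional event is handled as in Theorem 1. ∎

Let $\nu_{\rm as}$ and $\nu_{\rm ms}$ be the infima of the rates at which (1) is stabilizable in the sense of Definitions 1 and 2, respectively.

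**Corollary 1.** Under Assumptions 1 and 2 with $\tau=0$,

$$H/2\le\nu_{\rm as}\le\nu_{\rm ms}\le2H.$$

Over all such plants, $\nu_{\rm as}/H$ has minimum $1/2$ and supremum $2$, and $\nu_{\rm ms}/\nu_{\rm as}$ has maximum $4$ and infimum $1$.

*Proof.* In view of Theorems 1–3, it remains to show that $\nu_{\rm ms}=2H$ for first-order plants. Every static gain gives a multiplier $1+c-ce^{Hh_k}$ with $c\in{\bf R}$. For $\nu\le2H$, its second moment is infinite if $c\ne0$ and equals one if $c=0$. ∎

## V. Examples

### A. Convergence without Finite Moments

Take $\dot x_{\rm c}=x_{\rm c}+u_{\rm c}$ with $\tau=0$ and $\nu=1$. The discretized coefficients do not even have finite means. Nevertheless, (24) evaluates to

$$\Gamma=\frac c{1+c}\log c,$$

so every gain $F\in(-2,-1)$ gives exponential convergence with probability one. Once the rate is halved to $\nu=1/2$, Theorem 1 shows that every causal controller fails with probability one from every $x_0\neq0$.

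### B. Third-Order Plant of Hosoe and Hagiwara

The example in [4] has

$$A_{\rm c}=\begin{bmatrix}-4&3&-8\\3&7&-6\\0&8&-2\end{bmatrix},\qquad B_{\rm c}=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad\tau=0.01,$$

and a gain is designed there for $\nu=20$. The characteristic polynomial is $s^3-s^2+5s+310$, with roots approximately $-6.217$ and $3.608\pm6.070i$. Thus $H\approx7.217$.

By Theorem 1, no causal controller stabilizes this plant almost surely if $\nu\le3.6$. Since the unstable poles are not real, this does not follow by applying the first-order result to a single mode. If $\tau$ is set to zero, Theorem 3 provides a stabilizing static gain for every $\nu\ge14.5$.

## VI. Conclusion

For single-input linear plants with a zero-order hold and shifted exponential sampling intervals, we proved that almost sure stabilization by any causal controller requires $\nu>H/2$. This condition is also sufficient for first-order plants. Under Poisson sampling, the critical rate lies between $H/2$ and $2H$, and neither constant can be improved. In that setting, second-moment synthesis of a static gain is therefore conservative by a factor of at most four in the critical rate, even compared with arbitrary controllers that only make the sample paths converge. The exact critical rate of an individual higher-order plant, and the corresponding bounds for several inputs, are not determined here.
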